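\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.65cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{The Maximum Throughput of Relay Assisted Multiple Access with a Linear MPR Receiver under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many packets per slot a network of users and relays can deliver to a destination with multi-packet reception (MPR). The destination has $L$ antennas and a linear MMSE detector, and it decodes a packet when the SINR reaches a threshold $\gamma$. The fading is independent Rayleigh and is unknown to the transmitters. For every $L$, $\gamma$ and positive noise level, we prove that under a common limit on the mean received powers every optimal power allocation is on-off. This gives explicit formulas for the maximum throughput and the optimum number of transmitters. The maximum bounds every relaying protocol, and coordinated half-duplex relays with stable queues approach it when their first hops are free of interference. For one antenna we also treat arbitrary individual power limits: it is optimal to activate the strongest nodes and clip them at a common level. Finally, for one antenna and no power limit, no relay network exceeds the throughput of many-user slotted ALOHA with randomized powers by more than $15\%$.
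\end{abstract}

\begin{keyword}
Relay \sep MPR \sep Multiple Access \sep Power Control \sep Rayleigh Fading
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This work concerns the largest throughput that relays can deliver to a destination with multi-packet reception (MPR). Its starting point is the study of Pappas, Ephremides and Traganitis~\cite{PET}, where one relay stores and forwards the packets of saturated random access users. Their numerical results for symmetric users show that the relay gives a large gain, and that the aggregate throughput peaks at an optimum number of users. They propose multiple relays, dynamic access probabilities and bursty users as extensions. We ask how much all of these can give together, and whether the peak is a limit of the receiver or only a consequence of symmetry.

Relaying at the network layer was developed in~\cite{Sadek} as an alternative to physical layer cooperation. Later work treats two interacting relays~\cite{TwoRelay}, relays that adapt to the state of the queues~\cite{Adaptive}, and many relays over erasure channels~\cite{Munari}. These papers evaluate particular protocols. A bound for all protocols must allow any set of nodes to transmit with any powers. It therefore leads to a non-concave optimization in an unbounded number of variables.

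The MPR model goes back to~\cite{GVS}, and capture probabilities under an SINR rule are computed in~\cite{ZZ}. Unequal powers are known to help random access~\cite{Metzner,LKZ}. They can keep the throughput positive as the number of transmitters grows, while with equal powers it vanishes~\cite{HKL}. The closest work to ours is that of Nguyen, Wieselthier, Kompella and Ephremides~\cite{NWKE}. For a single destination and fixed powers they show that the optimal access probabilities are $0$ or $1$. They solve the case of equal mean received powers in closed form and use exhaustive search otherwise. Inaltekin and Hanly~\cite{IH} prove that on-off control maximizes $\sum_i\log(1+SINR_i)$ for one antenna and known channel gains. Abbe, Huang and Telatar~\cite{AHT} prove that equal power on a subset of the transmit antennas minimizes the outage probability of one link. Both results have a form similar to ours, but they concern different objectives. For the MMSE detector, Tse and Hanly~\cite{TH} obtain the limit of $1+1/\gamma$ users per dimension as the dimension tends to infinity. To our knowledge, the maximum expected number of decoded packets over all mean powers was not known, even for one antenna.

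We keep the physical layer of~\cite{PET} and allow the destination to have $L$ antennas with a linear MMSE detector. The fading is Rayleigh, the transmitters do not know its current value, and all packets have the same threshold $\gamma$. There is no successive interference cancellation.

Our main result, Theorem~\ref{thm:main}, says that unequal powers never help when the mean received powers have a common limit $G$. With noise power $\eta>0$, the maximum throughput is
\[
C=\max_{n\ge1}\; n\,\Pr\Big[\mathrm{Bin}\big(n-1,\tfrac{\gamma}{1+\gamma}\big)+\mathrm{Poi}\big(\tfrac{\gamma\eta}{G}\big)<L\Big],
\]
where the binomial and Poisson variables are independent. For $L=1$ the optimum number of transmitters is $\lceil1/\gamma\rceil$. The proof shows that the weakest of several unequal transmitters can always improve the total, either by changing its power slightly or by falling silent. For $L=1$, Theorem~\ref{thm:caps} reduces the problem with arbitrary individual limits to at most $1+1/\gamma$ searches over one scalar. Theorem~\ref{thm:net} shows that $C$ is the supremum of the throughput over all relay networks and protocols in this model. Theorem~\ref{thm:aloha} compares it with random access. For $L=1$ and no power limit, the largest gain of cooperation over many-user slotted ALOHA with randomized powers is a factor between $1.11$ and $1.15$.

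The model is given in Section~\ref{sec:model} and the theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:results} evaluates the formulas, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

\subsection{Network Model}
There is one destination and a finite number of other nodes, which are users or relays. Time is slotted, and a transmitting node sends one packet in a slot. Users may be saturated or bursty. Relays may be half-duplex or full-duplex, and they may exchange packets and control information.

A \emph{protocol} selects the transmitters of each slot, their packets and their powers. It may use the entire past, including all queue lengths and acknowledgements, but not the current fading on the links to the destination. The \emph{throughput} is the long-run number of packets per slot decoded by the destination.

\subsection{Physical Layer Model}
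Let $g_i\ge0$ be the mean power per antenna that the destination receives from node $i$. It includes the transmit power and the path loss. Node $i$ is \emph{active} if $g_i>0$. The channel vectors $h_i\sim\mathcal{CN}(0,g_iI_L)$ are independent across nodes, and the fading is independent across slots. The noise power is $\eta>0$. The packet of node $i$ is decoded if and only if
\[
SINR_i=h_i^*\Big(\eta I_L+\sum_{k\ne i}h_kh_k^*\Big)^{-1}h_i\ \ge\ \gamma .
\]
No linear detector gives a larger SINR, so our upper bounds hold for all linear detectors.

We use one published result, the formula of Gao, Smith and Clark~\cite{GSC}. Let
\[
F_i(t)=e^{\gamma\eta t/g_i}\prod_{k\ne i}\Big(1+\frac{\gamma g_k}{g_i}\,t\Big).
\]
The success probability $P_i$ of an active node is the sum of the Taylor coefficients of $F_i$ of degree less than $L$, divided by $F_i(1)$. Equivalently,
\begin{equation}
\label{eq:gsc}
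P_i=\Pr\Big[Z_i+\sum_{k\ne i}I_{ik}<L\Big],\qquad Z_i\sim\mathrm{Poi}\Big(\frac{\gamma\eta}{g_i}\Big),\quad I_{ik}\sim\mathrm{Bernoulli}\Big(\frac{\gamma g_k}{g_i+\gamma g_k}\Big),
\end{equation}
where for fixed $i$ these variables are independent. We call $Z_i+\sum_kI_{ik}$ the number of \emph{hits} on node $i$. For $L=1$ we recover the formula used in~\cite{PET},
\begin{equation}
\label{eq:one}
P_i=e^{-\gamma\eta/g_i}\prod_{k\ne i}\frac{g_i}{g_i+\gamma g_k}.
\end{equation}
Set $P_i=0$ when $g_i=0$. The expected number of decoded packets is $U(g)=\sum_iP_i$. Since $\eta>0$, it is continuous in $g$. Throughout we write $\tau=\gamma/(1+\gamma)$, and $\E[W;A]$ denotes $\E[W\mathbf 1_A]$.

\section{Analysis}
\label{sec:analysis}
We first maximize $U$ under a common power limit and then under individual limits. After that we return to relay networks and random access.

\subsection{Common power limit}
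Let $H_n$ be the sum of independent $\mathrm{Bin}(n-1,\tau)$ and $\mathrm{Poi}(\gamma\eta/G)$ variables. Then $n$ active nodes with mean power $G$ give $U=C_n:=n\Pr[H_n<L]$.

\begin{theorem}
\label{thm:main}
Let $L,N\ge1$ and $\gamma,\eta,G>0$. Every maximizer of $U$ on $[0,G]^N$ has all its coordinates in $\{0,G\}$. The maximum is $C_{\min(N,n^*)}$, where $n^*$ is the smallest $n\ge1$ such that
\[
(n+1)\,\tau\,\Pr[H_n=L-1\mid H_n<L]\ \ge\ 1 .
\]
In particular, $U\le C:=C_{n^*}$ for any number of nodes. For $L=1$ we have $n^*=\lceil1/\gamma\rceil$ and $C=n^*(1+\gamma)^{1-n^*}e^{-\gamma\eta/G}$.
\end{theorem}

The theorem follows from a lemma that we prove in Sections~\ref{sec:weak}--\ref{sec:large}.

\begin{lemma}
\label{lem:key}
Suppose that the active nodes do not all have the same power, and let $i$ be a weakest active node. If $\partial U/\partial g_i=0$, then setting $g_i=0$ strictly increases $U$.
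\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A maximizer exists and has an active node. If its active powers were unequal, the smallest would lie in $(0,G)$, so its partial derivative would vanish. This contradicts Lemma~\ref{lem:key}. Hence the active powers are equal. Raising their common value lowers the Poisson means in~\eqref{eq:gsc} and changes nothing else, so that value is $G$.

Put $\beta_n=\Pr[H_n=L-1\mid H_n<L]$. Then $C_{n+1}/C_n=(1+1/n)(1-\tau\beta_n)$, which is at most $1$ exactly when $(n+1)\tau\beta_n\ge1$. The mass function $\pi_n$ of $H_n$ is log-concave. Thus $\pi_{n+1}(j)/\pi_n(j)=1-\tau+\tau\pi_n(j-1)/\pi_n(j)$ is nondecreasing in $j$, and $\beta_{n+1}\ge\beta_n>0$. So $C_n$ increases up to $n^*$ and does not increase afterwards. For $L=1$ we have $\beta_n=1$.
\end{proof}

\subsection{Conditions at the weakest node}
\label{sec:weak}
Suppose that Lemma~\ref{lem:key} fails. Let $n$ nodes be active, and call the weakest one node $0$. Divide all powers and $\eta$ by $g_0$. Node $0$ now has power $1$, and nodes $k=1,\dots,n-1$ have powers $R_k\ge1$, not all equal to $1$. Sums over $k$ run over these $n-1$ nodes. Put
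\[
\sigma=\gamma\eta,\qquad d=n-L,\qquad \varepsilon_k=\frac1{1+\gamma R_k}\le1-\tau,\qquad o_k=\frac{\varepsilon_k}{1-\varepsilon_k}=\frac1{\gamma R_k},\qquad \nu=\sum_k\varepsilon_k .
\]
The variables $Y_k=1-I_{0k}$ are Bernoulli with mean $\varepsilon_k$ and odds $o_k$. Let $M=\sum_kY_k$, $Z=Z_0$ and
\[
X=M-Z+1-d .
\]
This is $L$ minus the number of hits on node $0$, so that node has success probability $P=\Pr[X\ge1]$. Write $p_j=\Pr[X=j]$ and
\begin{equation}
\label{eq:phi}
u=\E X=\nu-\sigma+1-d,\qquad \Phi(x)=\E x^X=x^{1-d}e^{-\sigma(1-1/x)}\prod_k\big(1+\varepsilon_k(x-1)\big).
\end{equation}

Changing the power of node $0$ to $x$ multiplies each odds by $x$ and divides the Poisson mean by $x$. The joint law of $Y_1,\dots,Y_{n-1},Z$ is therefore reweighted by $x^X/\Phi(x)$. Let $B$ be the derivative of the success probability of node $0$ at $x=1$. We compute it once from the reweighting and once by differentiating each parameter:
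\begin{equation}
\label{eq:B}
B=\E[X-u;X\ge1]=m_0+\sum_km_k,\qquad m_0=\sigma p_1,\quad m_k=\varepsilon_k\Pr[X=0,Y_k=0].
\end{equation}
All these terms are positive. Let $m=\sum_km_k$ and $\theta=m_0/B\in(0,1)$, so that $m=(1-\theta)B$.

Next we compute the effect of $x$ on node $k$. Let $b_k$ be the probability that the noise and the nodes other than $0$ and $k$ give exactly $L-1$ hits on $k$. Then $P_k$ is a constant plus $b_kR_k/(R_k+\gamma x)$. The same sources give the same law of hits on node $0$ when $x=R_k$, and in that case $Y_k=0$ has probability $\tau$. The reweighting gives $\tau b_k=\Pr[X=0,Y_k=0]/\Phi(R_k)$. Hence
\begin{equation}
\label{eq:ck}
c_k:=-\frac{dP_k}{dx}\Big|_{x=1}=\frac{\gamma R_kb_k}{(R_k+\gamma)^2}=m_k\frac{T(R_k)}{\Phi(R_k)},\qquad T(x)=\frac{(1+\gamma)x(1+\gamma x)}{(x+\gamma)^2}.
\end{equation}
Silencing node $0$ increases $P_k$ by $\gamma b_k/(R_k+\gamma)=c_k(1+\gamma/R_k)$.

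The derivative of $U$ vanishes, so $\sum_kc_k=B$ and the weights $w_k=c_k/B$ sum to $1$. Define
\[
s=\sum_k\frac{w_k}{R_k},\qquad R=\prod_kR_k^{w_k}>1 .
\]
By the inequality of arithmetic and geometric means, $s\ge1/R$. From~\eqref{eq:ck}, and because silencing node $0$ does not increase $U$,
\begin{equation}
\label{eq:two}
\sum_kw_k\frac{\Phi(R_k)}{T(R_k)}=1-\theta,\qquad\qquad P\ge(1+\gamma s)B .
\end{equation}
Since $B\ge(1-u)P$ by~\eqref{eq:B}, the second condition implies
\begin{equation}
\label{eq:u}
u\ge\frac{\gamma s}{1+\gamma s}\ge\frac{\gamma}{R+\gamma}>0 .
\end{equation}
We will use that $\ln\Phi(x)$ is convex in $\ln x$, and we abbreviate
\[
a=\frac{R-1}{R+\gamma}\in(0,1),\qquad r=1+\gamma a=\frac{(1+\gamma)R}{R+\gamma},\qquad z=1+(\gamma-1)a=\frac{1+\gamma R}{R+\gamma}.
\]
Then $T(R)=rz$, $z<r$ and $1<r<R$.

\subsection{The case $\gamma\le1$}
For $x\ge1$ we have $T(x)\le\widetilde T(x):=(1+\gamma)x/(x+\gamma)$. Since $\ln\widetilde T$ is concave in $\ln x$, the ratio $\Phi/\widetilde T$ is convex in $\ln x$. Jensen's inequality and~\eqref{eq:two} give $\Phi(R)\le(1-\theta)\widetilde T(R)<r$. On the other hand, $R^j\ge1+j(R-1)$ for every integer $j$. By~\eqref{eq:u},
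\[
\Phi(R)\ge1+u(R-1)\ge1+\gamma a=r .
\]
This contradiction proves Lemma~\ref{lem:key} for $\gamma\le1$.

\subsection{The case $\gamma>1$}
\label{sec:large}
Now $\ln T$ itself is concave in $\ln x$ for $x\ge1$, because its second derivative is $\gamma x/(1+\gamma x)^2-2\gamma x/(x+\gamma)^2<0$. Jensen's inequality and~\eqref{eq:two} give
\begin{equation}
\label{eq:goal}
\ln\Phi(R)-\ln(1-\theta)\le\ln(rz).
\end{equation}
We will prove the opposite strict inequality. Define
\[
\Lambda(o)=\int_1^R\frac{1+o}{1+ot}\,dt,\qquad \lambda=\Lambda(1/\gamma)=-(1+\gamma)\ln(1-a),\qquad y=\lambda-1+\frac1R .
\]
The integrand is convex and nonincreasing in $o$, and so is $\Lambda$. Thus $\Lambda(o_k)\ge\lambda\ge\ln R$. If $\varepsilon=o/(1+o)$, then $\varepsilon\Lambda(o)=\ln(1+\varepsilon(R-1))$. So~\eqref{eq:phi} reads
\begin{equation}
\label{eq:lnphi}
\ln\Phi(R)=\sum_k\varepsilon_k\Lambda(o_k)+(1-d)\ln R-\sigma\Big(1-\frac1R\Big).
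\end{equation}
Also $\tau\lambda\ge\gamma a=r-1$ and $\tau(1-1/R)=(r-1)/r$. Hence
\begin{equation}
\label{eq:y}
y\ge\tau y\ge\frac{(r-1)^2}{r}.
\end{equation}
We use the Poisson identity $\E[Z;X=j]=\sigma p_{j+1}$ several times below.

\subsubsection{At most $L$ active nodes}
Let $J=1-d\ge1$ and $\kappa=\nu/J$. On $\{X=0\}$ we have $Z\ge J$, so $m_0=\E[Z;X=0]\ge Jp_0$. Since $m\le\nu p_0$, we get $1/(1-\theta)=1+m_0/m\ge1+1/\kappa$. Applying $\ln t\ge1-1/t$ at $t=(1+1/\kappa)/r$ gives
\[
-\ln(1-\theta)\ge\ln r+1-\frac{r\kappa}{1+\kappa}.
\]
By~\eqref{eq:u}, $\sigma<\nu+J$. The function $\ln t-1+1/t$ is nonnegative and increasing for $t\ge1$. So~\eqref{eq:lnphi} and~\eqref{eq:y} give
\[
\ln\Phi(R)\ge\nu y+J\Big(\ln R-1+\frac1R\Big)\ge\frac{\kappa(r-1)^2}{r}+\ln r-1+\frac1r .
\]
Adding the two bounds,
\[
\ln\Phi(R)-\ln(1-\theta)\ge2\ln r+\frac{(\kappa(r-1)-1)^2}{r(1+\kappa)}>\ln(rz).
\]
This contradicts~\eqref{eq:goal}.

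\subsubsection{More than $L$ active nodes}
Here $d\ge1$, and we proceed in four steps.

\emph{Step 1: a better lower bound on $u$.}
The function $\ln(T/\Phi)$ is concave in $\ln x$ on $[1,\infty)$ and vanishes at $1$. So there is $R_*\in[1,\infty]$ with $T\ge\Phi$ on $[1,R_*)$ and $T\le\Phi$ on $[R_*,\infty)$. By~\eqref{eq:ck}, $(c_k-m_k)(1/R_k-1/R_*)\ge0$ for each $k$. We sum over $k$ and use $\sum_k(c_k-m_k)=m_0>0$ to obtain
\begin{equation}
\label{eq:cheb}
\sum_k\frac{m_k}{R_k}\le Bs .
\end{equation}
The variable $X-Y_k$ is independent of $Y_k$, and $P=\Pr[X-Y_k\ge1]+\varepsilon_k\Pr[X-Y_k=0]$. Therefore
\[
\Pr[Y_k=1,X\ge2]=\varepsilon_k\Pr[X-Y_k\ge1]=\varepsilon_kP-m_ko_k .
\]
Summing and using~\eqref{eq:cheb} gives $\E[M;X\ge2]\ge\nu P-Bs/\gamma$. Now $X=M-Z-(d-1)$ and $\E[Z;X\ge2]\le\sigma P$, so
\[
\E[X;X\ge2]\ge uP-Bs/\gamma .
\]
On $\{X\ge1\}$ we have $2X\ge2+X\mathbf 1_{\{X\ge2\}}$. With~\eqref{eq:B}, this yields $2B\ge(2-u)P-Bs/\gamma$. The second condition in~\eqref{eq:two} then gives
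\[
u\ge f(s),\qquad\text{where}\quad f(t)=\frac{(2\gamma-1/\gamma)\,t}{1+\gamma t}.
\]
Put
\[
s'=\max\Big(\frac1R,\ \frac1m\sum_k\frac{m_k}{R_k}\Big)\in\Big[\frac1R,1\Big],\qquad u'=(1-\theta)f(s').
\]
By~\eqref{eq:cheb} and $s\ge1/R$, we have $(1-\theta)s'\le s$. The function $f$ is increasing and concave with $f(0)=0$, and $f(1)=(2\gamma^2-1)/(\gamma^2+\gamma)<\gamma$. Hence
\begin{equation}
\label{eq:uprime}
u'\le\min(u,\gamma).
\end{equation}

\emph{Step 2: comparing $m_k$ with $\varepsilon_k$.}
We have $m_k=(1-\varepsilon_k)\Pr[X=1,Y_k=1]$, and $M\ge1$ on $\{X=1\}$. Thus
\begin{equation}
\label{eq:mp}
m\ge\tau\,\E[M;X=1]\ge\tau p_1,\qquad\text{and so}\qquad \sigma=\frac{m_0}{p_1}\ge\frac{\tau m_0}{m}\ge\tau\theta .
\end{equation}
We also have $m_k=\varepsilon_k(p_0-\Pr[X=0,Y_k=1])$ and $\E[M;X=0]=(d-1)p_0+\sigma p_1$. Using $\varepsilon_k\le1-\tau$ and~\eqref{eq:mp},
\[
m\ge\nu p_0-(1-\tau)\big((d-1)p_0+\sigma p_1\big)\ge(u+\sigma)p_0-\frac{\sigma m}{\gamma}.
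\]
It follows that $m/p_0\ge(u+\sigma)/(1+\sigma/\gamma)\ge\min(u,\gamma)\ge u'$. Since $m_k\le\varepsilon_kp_0$, we conclude that $\varepsilon_k\ge u'm_k/m$ for every $k$.

\emph{Step 3: a lower bound on $\Phi(R)$.}
Split each $\varepsilon_k$ in~\eqref{eq:lnphi} into $u'm_k/m$ and a nonnegative remainder. By~\eqref{eq:uprime}, the remainders sum to $\nu-u'\ge\sigma+d-1$. For them we use $\Lambda(o_k)\ge\lambda$. For the first parts we use Jensen's inequality and $\sum_k(m_k/m)o_k\le s'/\gamma$. This gives
\[
\ln\Phi(R)\ge u'\Lambda(s'/\gamma)+\sigma y+(d-1)(\lambda-\ln R)\ge u'\Lambda(s'/\gamma)+\sigma y .
\]
By~\eqref{eq:mp} and $-\ln(1-\theta)\ge\theta$,
\begin{equation}
\label{eq:mix}
\ln\Phi(R)-\ln(1-\theta)\ge(1-\theta)\,f(s')\Lambda(s'/\gamma)+\theta\,(1+\tau y).
\end{equation}

\emph{Step 4: two scalar inequalities.}
We show that both $1+\tau y$ and $f(s')\Lambda(s'/\gamma)$ exceed $\ln(rz)$. By~\eqref{eq:y}, $1+\tau y\ge r+1/r-1$. The function $r+1/r-1-2\ln r$ has its minimum at $r=1+\sqrt2$, where it is larger than $0.06$. So $1+\tau y>2\ln r>\ln(rz)$.

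For the other term put $\varepsilon=s'/(s'+\gamma)$, which lies between $1/(1+\gamma R)$ and $1/(1+\gamma)$. The inequality $f(s')\Lambda(s'/\gamma)>\ln(rz)$ becomes
\begin{equation}
\label{eq:scalar}
(2\gamma^2-1)\ln\big(1+\varepsilon(R-1)\big)>\big(1+(\gamma^2-1)\varepsilon\big)\ln(rz).
\end{equation}
The left side is concave in $\varepsilon$ and the right side is affine, so it is enough to check the endpoints. At $\varepsilon=1/(1+\gamma)$ we have
\[
-(2\gamma^2-1)\ln(1-a)>(2\gamma^2-1)a\ge\gamma(2\gamma-1)a\ge\gamma\ln(rz),
\]
as required. At $\varepsilon=1/(1+\gamma R)$ we have $1+\varepsilon(R-1)=r/z$ and $1+(\gamma^2-1)\varepsilon=\gamma/z$. Then~\eqref{eq:scalar} is equivalent to
\[
\big((2\gamma-1/\gamma)z-1\big)\ln(r/z)>2\ln z .
\]
This follows from $\ln(r/z)\ge1-z/r=a/r$, from $\ln z\le(\gamma-1)a$, and from the identity
\[
(2\gamma-1/\gamma)z-1-2(\gamma-1)r=(1-1/\gamma)(1-a)>0 .
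\]
So~\eqref{eq:mix} contradicts~\eqref{eq:goal}. The proof of Lemma~\ref{lem:key} is complete.\qed

\subsection{Individual power limits}
Nodes at different distances from the destination have different limits $G_i$. For one antenna the optimum still has a simple form.

\begin{theorem}
\label{thm:caps}
Let $L=1$ and $G_1\ge\dots\ge G_N>0$. A maximizer of $U$ on $\prod_i[0,G_i]$ has at most $1+1/\gamma$ active nodes, and there is a level $c$ such that $g_i=\min(G_i,c)$ for each of them. For some maximizer the active set is $\{1,\dots,n\}$.
\end{theorem}

\begin{proof}
Fix a maximizer with $n$ active nodes. Sums and products below run over these nodes. Put $\rho_l=P_l/g_l$. By~\eqref{eq:one}, silencing node $l$ gives the others a total gain of $\gamma g_l\sum_{j\ne l}\rho_j$. Hence
\begin{equation}
\label{eq:rho}
\rho_l\ge\gamma\sum_{j\ne l}\rho_j .
\end{equation}
Summing over $l$ gives $n\le1+1/\gamma$. If $\gamma>1$, then $n=1$ and the form of the maximizer is clear. So let $\gamma\le1$.

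Let $k$ be a strongest node and $c=g_k$. Suppose that $0<g_i<\min(G_i,c)$ for some $i$. Rescale so that $g_i=1$ and $g_k=R>1$, and let $\sigma=\gamma\eta$. For each active $j$,
\begin{equation}
\label{eq:grad}
\partial_jU=\frac{\sigma\rho_j}{g_j}+\sum_l\gamma g_l\Big(\frac{\rho_j}{g_j+\gamma g_l}-\frac{\rho_l}{g_l+\gamma g_j}\Big),
\end{equation}
where the term $l=j$ is zero. Optimality requires $\partial_iU=0$ and $\partial_kU\ge0$.

We first show that $\rho_k<\rho_i$. Put $K_l=\gamma g_l/(1+\gamma g_l)$ and $S=\sigma+\sum_{l\ne i}K_l$. From $\partial_iU=0$ and~\eqref{eq:rho},
\[
\rho_iS=\gamma\sum_{l\ne i}\frac{\rho_lg_l}{g_l+\gamma}\le\frac{R}{R+\gamma}\,\rho_i .
\]
We have $\rho_l=(1+\gamma)\varphi(g_l)/g_l$, where $\varphi(x)=e^{-\sigma/x}\prod_lx/(x+\gamma g_l)$. With $t=1-1/R$ and $K_i=\tau$,
\[
\frac{\varphi(1)}{\varphi(R)}=e^{-\sigma t}\prod_l(1-K_lt)>(1-\tau t)(1-St)\ge\frac{R+\gamma}{R(1+\gamma)}\cdot\frac{1+\gamma}{R+\gamma}=\frac1R .
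\]
So $\rho_k<\rho_i$. Since $\ln(\varphi(x)/x)$ is concave in $\ln x$, we get $\rho_l\ge\rho_k$ whenever $g_l\ge1$. When $g_l<1$, \eqref{eq:rho} gives $\rho_l\ge\gamma\rho_k$. In both cases $\gamma\rho_k(g_l+\gamma)\le\rho_l(1+\gamma g_l)$, because $\gamma\le1$. Also $g_l+\gamma R\le R+\gamma g_l$. Multiplying these two inequalities and rearranging gives
\[
\rho_k\Big(\frac{R}{R+\gamma g_l}-\frac1{1+\gamma g_l}\Big)\le\rho_l\Big(\frac{R}{g_l+\gamma R}-\frac1{g_l+\gamma}\Big).
\]
Together with $\rho_k<\rho_i$, a term by term comparison in~\eqref{eq:grad} shows that $R\,\partial_kU<\partial_iU=0$. This is a contradiction.

Finally, sorting the coordinates of a maximizer in decreasing order preserves both the constraints and the value of $U$.
\end{proof}

\subsection{Relay networks}

\begin{theorem}
\label{thm:net}
Let every node have mean received power at most $G$ at the destination, and let $C$ be as in Theorem~\ref{thm:main}.
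\begin{enumerate}
\item[(a)] For any numbers of users and relays and any protocol, the throughput is almost surely at most $C$.
\item[(b)] For each $\delta\in(0,C)$ there is a network of saturated random access users and coordinated half-duplex relays, with interference-free first hops, whose relay queues are stable and whose throughput is $C-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given the past and the decisions for the current slot, the expected number of decoded packets is $U(g)\le C$. The number decoded in a slot is bounded, so the strong law for martingale differences gives the claim.

(b) Take $K>n^*$ users and $K$ relays. User $j$ transmits with probability $q$ and is heard only by relay $j$, over a link with success probability $P_r>0$. The relays are heard only by the destination, with mean power $G$. In each slot, common randomness enables a uniformly chosen set of $n^*$ relays. An enabled relay does not listen, and it transmits if it has a packet. The other relays listen.

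The total arrival rate at the relays is $qP_r(K-n^*)$. Choose $K$ and $q$ so that it equals $C-\delta$. By~\eqref{eq:gsc}, empty relays only raise the success probability of the others. So a nonempty queue $Q_j$ is served with probability at least $(n^*/K)(C/n^*)=C/K$, and its drift is at most $-\delta/K$. The drift of $\sum_jQ_j^2$ is then at most $K-(2\delta/K)\sum_jQ_j$. Foster's criterion gives positive recurrence, and the throughput equals the total arrival rate.
\end{proof}

For $L=1$ and individual limits, part (a) holds with $C$ replaced by the maximum in Theorem~\ref{thm:caps}, by the same proof.

\subsection{Comparison with random access}
Let $L=1$. The baseline in~\cite{PET} consists of $N$ identical users without a relay. If their mean received power is $g_d$, its throughput is $Nq(1-\tau q)^{N-1}e^{-\gamma\eta/g_d}$. For $N\ge1/\tau$ and $q=1/(\tau N)$, this is at least $e^{-\gamma\eta/g_d}/(e\tau)$. Since $n(1+\gamma)^{-n}\le1/(e\ln(1+\gamma))$, Theorem~\ref{thm:net} bounds the gain of any relay network over this tuned baseline by
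\[
\frac{\gamma}{\ln(1+\gamma)}\cdot\frac{e^{-\gamma\eta/G}}{e^{-\gamma\eta/g_d}} .
\]
The second factor comes from the better link of the relays, and the first from coordination. We now show that the users can recover most of the coordination gain by randomizing their powers, an idea due to Metzner~\cite{Metzner} and developed in~\cite{LKZ}.

Remove the power limit. The supremum of the throughput over all networks is then $C_\infty=\max_nn(1-\tau)^{n-1}$. Let $\mu$ be a finite measure on $(0,\infty)$ with total mass $|\mu|$. Each of $N$ saturated users transmits with probability $|\mu|/N$ and draws its mean received power from $\mu/|\mu|$, independently in each slot. By~\eqref{eq:one}, as $N\to\infty$ the throughput tends to
\[
V(\mu)=\int e^{-\gamma\eta/x-I(x)}\,\mu(dx),\qquad I(x)=\int\frac{\gamma v}{x+\gamma v}\,\mu(dv).
\]
Let $A=\sup_\mu V(\mu)$.

\begin{theorem}
\label{thm:aloha}
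Let $L=1$, with no power limit. If $\gamma\ge1$, then $A=C_\infty=1$. If $\gamma<1$, then
\[
\sup_{t>0}\frac{te^{-\tau t}}{1-e^{-t}}\ \le\ A\ \le\ \frac{e^{\gamma-1}}{\gamma}.
\]
Moreover, $C_\infty\le1.15\,A$ for every $\gamma$, and $C_\infty>1.11\,A$ for $\gamma=3/5$.
\end{theorem}

\begin{proof}
Put mass $t$ at each of the levels $b,b^2,\dots,b^\ell$. As $b\to\infty$, $V(\mu)$ tends to $\sum_{j=0}^{\ell-1}te^{-\tau t-jt}$. Letting $\ell\to\infty$ proves the lower bound for every $\gamma$. For $\gamma\ge1$, letting $t\to0$ gives $A\ge1$, and $A\le C_\infty=1$ by Theorem~\ref{thm:main}.

For the upper bound put $\psi(t)=\int(1-e^{-tv})\mu(dv)$ and $\pi(x)=\int_0^\infty xe^{-tx-\psi(t)}dt$. Then $\int\pi\,d\mu=\int_0^\infty\psi'e^{-\psi}dt\le1$. Let $\xi$ be exponential with mean $\gamma$. We have $\pi(x)=\gamma\,\E\exp(\xi/\gamma-\xi-\psi(\xi/x))$ and $\E\psi(\xi/x)=I(x)$. Jensen's inequality gives $\pi(x)\ge\gamma e^{1-\gamma-I(x)}$, so $V(\mu)\le e^{\gamma-1}/\gamma$. At $\gamma=3/5$ this is below $1.118$, while $C_\infty=5/4$.

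Finally let $\gamma<1$ and $n=\lceil1/\gamma\rceil\ge2$. We use the lower bound on $A$ and maximize over $\tau$ to get, for every $t>0$,
\[
\frac{C_\infty}{A}\le n(1-\tau)^{n-1}e^{\tau t}\,\frac{1-e^{-t}}{t}\le n\Big(\frac{n-1}{e}\Big)^{n-1}\frac{e^t-1}{t^n}.
\]
For $n=2$, the choice $t=3/2$ gives less than $1.139$. For $n\ge3$, the choice $t=n$ gives $e(1-1/n)^{n-1}(1-e^{-n})$. This is below $1.149$ for $n=3$, and it is at most $e(3/4)^3<1.147$ for $n\ge4$.
\end{proof}

\section{Numerical Results}
\label{sec:results}
We evaluate Theorem~\ref{thm:main} for the distances and powers of~\cite{PET}, with $L=1$ and fading of unit mean. There $\eta/g_d=2.8561$ for a user and $\eta/G=0.04096$ for the relay. Table~\ref{tab:num} gives the best throughput of such users alone, under any scheduling and power control. It also gives the bound for any number of such relays. The ratio of the two is exactly the ratio of the success probabilities of the two links in isolation, and it grows exponentially in $\gamma$. This agrees with the observation in~\cite{PET} that the relative gain of the relay increases with the threshold.

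\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$\gamma$ & $n^*$ & Maximum without relays & Bound with relays & Ratio\\
\hline
0.5 & 2 & 0.320 & 1.306 & 4.09\\
0.8 & 2 & 0.113 & 1.075 & 9.51\\
1.2 & 1 & 0.0325 & 0.952 & 29.3\\
2.5 & 1 & 0.00079 & 0.903 & 1139\\
\hline
\end{tabular}
\caption{Throughput limits in packets per slot for the parameters of~\cite{PET}.}
\label{tab:num}
\end{table}

For several antennas, take $\gamma=1$ and negligible noise. For $L=2,4,8$, the optimum numbers of transmitters are $3$, $6$ and $12$, and the maximum throughputs are $2.25$, $4.875$ and $10.64$. These are well below the values $4$, $8$ and $16$ suggested by the large-system limit of~\cite{TH}.

The clipping in Theorem~\ref{thm:caps} is needed. Take $\gamma=1/2$, $\eta=0.1$, $G_1=100$ and $G_2=1$. Every on-off allocation gives less than $1.02$, while $g_1=g_2=1$ gives $1.268$.

\section{Conclusions}
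\label{sec:concl}
We found the maximum throughput of a linear MMSE destination under Rayleigh fading, with a common threshold and a common limit on the mean received powers. It is attained by an explicit number of transmitters at full power. The existence of an optimum number of users, observed in~\cite{PET}, is thus a property of the receiver. Additional relays, unequal powers and dynamic protocols cannot exceed the corresponding throughput. For one antenna we also found the form of the optimum under individual power limits. In that case, once power is unlimited, cooperation gains at most $15\%$ over slotted ALOHA with randomized powers.

Several questions remain open. We have not treated individual power limits for $L\ge2$. The network of Theorem~\ref{thm:net}(b) uses coordination and isolated first hops, and we do not know how close uncoordinated relays can come to $C$ in a given geometry. The exact value of $A$ for $\gamma<1$ is also open. Receivers with successive interference cancellation, and transmitters that know the current fading, are outside our bounds.

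\begin{thebibliography}{99}

\bibitem{PET}
N.~Pappas, A.~Ephremides, A.~Traganitis, Stability and performance issues of a relay assisted multiple access scheme with MPR capabilities, arXiv:1402.0729, 2014.

\bibitem{Sadek}
A.~K. Sadek, K.~J.~R. Liu, A.~Ephremides, Cognitive multiple access via cooperation: Protocol design and performance analysis, IEEE Trans. Inf. Theory 53~(10) (2007) 3677--3696.

\bibitem{TwoRelay}
G.~Papadimitriou, N.~Pappas, A.~Traganitis, V.~Angelakis, Network-level performance evaluation of a two-relay cooperative random access wireless system, arXiv:1406.5949, 2014.

\bibitem{Adaptive}
I.~Dimitriou, N.~Pappas, Performance analysis of a cooperative wireless network with adaptive relays, arXiv:1710.05748, 2017.

\bibitem{Munari}
A.~Munari, F.~Clazzer, G.~Liva, M.~Heindlmaier, Multiple-relay slotted ALOHA: Performance analysis and bounds, arXiv:1903.03420, 2019.

\bibitem{GVS}
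S.~Ghez, S.~Verd\'u, S.~Schwartz, Stability properties of slotted Aloha with multipacket reception capability, IEEE Trans. Autom. Control 33~(7) (1988) 640--649.

\bibitem{ZZ}
A.~Zanella, M.~Zorzi, Theoretical analysis of the capture probability in wireless systems with multiple packet reception capabilities, IEEE Trans. Commun. 60~(4) (2012).

\bibitem{Metzner}
J.~J. Metzner, On improving utilization in ALOHA networks, IEEE Trans. Commun. 24~(4) (1976).

\bibitem{LKZ}
R.~O. LaMaire, A.~Krishna, M.~Zorzi, On the randomization of transmitter power levels to increase throughput in multiple access radio systems, Wireless Networks 4 (1998).

\bibitem{HKL}
B.~Hajek, A.~Krishna, R.~O. LaMaire, On the capture probability for a large number of stations, IEEE Trans. Commun. 45~(2) (1997) 254--260.

\bibitem{NWKE}
G.~D. Nguyen, J.~E. Wieselthier, S.~Kompella, A.~Ephremides, Transmission strategies for single-destination wireless networks, Defense Technical Information Center, report ADA564191.

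\bibitem{IH}
H.~Inaltekin, S.~V. Hanly, Optimality of binary power control for the single cell uplink, IEEE Trans. Inf. Theory 58~(10) (2012).

\bibitem{AHT}
E.~Abbe, S.-L. Huang, E.~Telatar, Proof of the outage probability conjecture for MISO channels, arXiv:1103.5478, 2011.

\bibitem{TH}
D.~N.~C. Tse, S.~V. Hanly, Linear multiuser receivers: Effective interference, effective bandwidth and user capacity, IEEE Trans. Inf. Theory 45~(2) (1999) 641--657.

\bibitem{GSC}
H.~Gao, P.~J. Smith, M.~V. Clark, Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels, IEEE Trans. Commun. 46~(5) (1998) 666--672.

\end{thebibliography}
\end{document}
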